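# Preferential Bayesian Optimization without a Preference Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Preferential Bayesian optimization (BO) maximizes a black-box function using noisy comparisons between pairs of points. Its best regret guarantees assume that the answers follow a known link function, usually the Bradley–Terry–Luce model. We show that no link function is needed. We assume only that the bias of each comparison is proportional to the utility gap, with an unknown factor that may vary arbitrarily from pair to pair within a bounded positive range. Under this assumption we give an algorithm with cumulative regret $\tilde O(\sqrt{T\gamma_T})$ for every kernel, where $\gamma_T$ is the maximum information gain. Up to logarithmic factors, this is the optimal rate even when function values are observed directly. The main tool is a randomized multiscale sketch that certifies the error of kernel extrapolation without a likelihood. We also prove that polynomial dependence on the width of the range is unavoidable, and that without an upper bound on the factor the regret can be of order $T^{2/3}$.

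## 1. Introduction

Bayesian optimization searches for the maximum of an expensive black-box function $f$. If $f$ has bounded norm in a reproducing kernel Hilbert space (RKHS) and noisy values are observed, the optimal cumulative regret after $T$ steps is $\sqrt{T\gamma_T}$ up to logarithms (Valko et al., 2013; Li & Scarlett, 2022; Ma & Scarlett, 2026).

When $f$ describes human comfort or taste, it is easier to ask which of two options is better. Xu et al. (2024) initiated the regret analysis of this preferential setting, obtaining $\tilde O(T^{3/4})$ for the linear and squared exponential kernels. Pásztor et al. (2024) obtained $\tilde O(\gamma_T\sqrt T)$, and Kayal et al. (2025) reached $\tilde O(\sqrt{T\gamma_T})$. Ben Yahmed et al. (2026) treated general function classes.

All four analyses assume that $x$ is preferred to $x'$ with probability exactly $1/(1+e^{f(x')-f(x)})$. This turns a comparison into a calibrated measurement of $f(x)-f(x')$. Yet comparisons are used precisely because people are poorly calibrated, and some pairs are easier to judge than others at the same utility gap. The basic question therefore remains: *are comparisons as useful as function values when they do not follow a model?*

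We answer it affirmatively. Related work falls into three groups.

**Comparisons without a Known Link** Dueling bandits with finitely many arms need no link function, but their regret grows polynomially with the number of arms (Yue et al., 2012). Jamieson et al. (2012) and Saha et al. (2022) allow general comparison noise for convex objectives. Xu et al. (2020) and Mehta et al. (2023) use kernels, but assume that the average winning probability itself lies in the RKHS. Kang et al. (2025) allow an unknown link with scalar rewards and random contexts.

**Misspecified Bandits** A uniform model error can be amplified by the square root of the dimension (Lattimore et al., 2020), and the corresponding factor in kernel bounds is $\sqrt{\gamma_T}$ (Bogunovic & Krause, 2021). Liu et al. (2025) allow errors proportional to the suboptimality gap, with proportion $O(1/\sqrt d)$ in dimension $d$. In our setting the relative error may be any constant and the dimension may be infinite.

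**Active Learning with Comparisons** Kane et al. (2017) classify points by repeatedly sampling, inferring and discarding, and our algorithm has a loop of this form. Hopkins et al. (2020) extend their approach to a two-sided Tsybakov condition on comparisons, and draw inferences from clusters of nearly tied points. Our assumption is the linear case of their condition, with independent answers to repeated queries. These works do not study regret.

**Our contributions.**

- **Confidence bounds without a likelihood.** We certify the error of kernel extrapolation from a cluster of nearly tied points, with only a polylogarithmic overhead in comparisons (Thms. 3.3 and 3.4).
- **Optimal regret.** We obtain regret $\tilde O(\sqrt{T\gamma_T})$ for every kernel (Thm. 5.1). For Matérn kernels this is $\tilde O(T^{(\nu+d)/(2\nu+d)})$ for all $\nu>0$. To our knowledge, the bound is new even when the answers follow a single unknown link function.
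- **Lower bounds.** The rate is optimal kernel by kernel (Thm. 5.4). The upper bound in our noise assumption cannot be dropped (Thm. 5.5).

## 2. Problem Statement

We wish to maximize $f:\mathcal X\to\mathbb R$. At step $t$ the algorithm queries a pair $(x_t,x_t')$. It receives $+1$ if $x_t$ is preferred and $-1$ otherwise.

**Assumption 2.1.** $\mathcal X$ is finite, with $K=|\mathcal X|\ge2$.

The regret will depend on $K$ only through $\log K$. Continuous domains are treated in Sec. 5.2.

**Assumption 2.2.** $f$ lies in the RKHS $\mathcal H_k$ of a known kernel with $k(x,x)\le1$, and $\|f\|_k\le B$ for a known $B>0$.

**Assumption 2.3.** Given the past, the answer to a query $(x,x')$ has mean
$$\mu(x,x')=c(x,x')\,\big(f(x)-f(x')\big),\qquad a\le c(x,x')\le La .$$
The constants $a>0$ and $L\ge1$ are known. The function $c$ is fixed, unknown and otherwise arbitrary.

The Bradley–Terry–Luce model has $\mu(x,x')=\tanh((f(x)-f(x'))/2)$ and satisfies Assumption 2.3 with $a=1/(2+2B)$ and $L=1+B$. The assumption also covers the probit model, noise levels that depend on the pair, random lapses, and mixtures of annotators who share a utility but differ in reliability. The function $c$ need not be smooth or depend only on the utility gap. There are thus about $K^2$ nuisance parameters, possibly far more than the number of queries.

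For $x^\star\in\arg\max f$, the cumulative regret charges both points of each duel:
$$R_T=\sum_{t=1}^T\big(2f(x^\star)-f(x_t)-f(x_t')\big).$$
The maximum information gain (Srinivas et al., 2012) is
$$\gamma_T=\max_{x_1,\dots,x_T\in\mathcal X}\tfrac12\log\det\big(I+[k(x_i,x_j)]_{i,j\le T}\big).$$

## 3. Confidence Bounds without a Likelihood

**Notations.** Fix $T\ge2$ and $\delta\in(0,1)$. Write $k_x=k(x,\cdot)$ and $[Q]=\{1,\dots,Q\}$. For a vector $w$ and an index set $Y$, let $w(Y)=\sum_{x\in Y}w_x$, and let $w_Y$ be the restriction of $w$ to $Y$. Let $\beta$ be the least power of two with $\beta\ge8L$, and set
$$Q=\beta^2,\qquad h=\lceil\log_QK\rceil,\qquad \mathcal P=\big\{(\ell,m):\ell\in[h],\ m\in\{1,2,4,\dots,Q^\ell\}\big\},$$
$$H=|\mathcal P|,\qquad J=hQ\log(K+1)+\log(16H),\qquad s=\lceil\log_2(3TK^2/\delta)\rceil,$$
$$\delta_0=\frac{\delta}{3(h+2)TK^2},\qquad c_0=4B^2+\frac{32}{a^2}\log\frac2{\delta_0}.$$
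For fixed $a,B,L$, the numbers $h,H,J,s,c_0$ are polylogarithmic in $KT/\delta$.

### 3.1 Closeness Tests

A *test* of the ordered pair $(x,x')$ at scale $\rho\in(0,2B]$ queries that pair $\lceil32(a\rho)^{-2}\log(2/\delta_0)\rceil$ times. This is at most $c_0/\rho^2$ queries. If the average answer has absolute value at most $a\rho/2$, the test says that $x$ is *close* to $x'$. Otherwise the sign of the average names a winner and a loser.

**Lemma 3.1 (Valid Tests).** With probability at least $1-\delta_0$, a test is *valid*, meaning that:

1. if it says close, then $|f(x)-f(x')|\le\rho$;
2. otherwise, $f(\text{winner})-f(\text{loser})>\rho/(4L)$.

Test results are stored, so no test is run twice. We may therefore regard all results as drawn in advance, in a *table* that is independent of the algorithm's own randomness. The algorithm pays only for the entries it reads. In the rest of this section the table is fixed and valid, and probabilities refer to the algorithm's randomness.

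### 3.2 A Multiscale Sketch

Let $z\in\mathcal X$, and let $Z\subset\mathcal X$ satisfy $|f(x)-f(z)|\le\rho$ for all $x\in Z$. Put $u=(f(x)-f(z))_{x\in Z}$.

Kernel regression approximates the utility gap at a new point by $\langle w,u\rangle$, where $w$ is known and $\|w\|\le1$. This can be as large as $\rho\sqrt{|Z|}$. Removing the factor $\sqrt{|Z|}$ by testing every point more finely would multiply the cost by $|Z|$. We instead use a few fine tests to detect which vectors $w$ could be aligned with $u$.

**The cluster tree.** Give each $x\in Z$ an independent priority $U_x$, uniform on $[0,1]$. We define a cell $Z_v$ for each word $v$ over $[Q]$ of length at most $h$. Each nonempty cell has a leader $z_v$. For the empty word, the cell is $Z$ and the leader is $z$.

For a word $v$ of length $\ell-1$, the children $Z_{v1},\dots,Z_{vQ}$ are formed in order. Among the points of $Z_v$ that are not in an earlier child, let $z_{vi}$ have the smallest priority. Then $Z_{vi}$ consists of those remaining points that are close to $z_{vi}$ at scale $\rho\beta^{-\ell}$. If no point remains, $Z_{vi}$ is empty.

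**Lemma 3.2 (Cluster Tree).** For each $\ell\le h$, the cells $Z_v$ with $v\in[Q]^\ell$ partition $Z$, and $|f(x)-f(z_v)|\le\rho\beta^{-\ell}$ for $x\in Z_v$.

The whole tree is too expensive to build. Let $S_m=\{x\in Z:U_x\le1/m\}$. Any subset of $Z$ that meets $S_m$ has its point of smallest priority in $S_m$. Hence applying the splitting rule to $S_m$ in place of $Z$ produces exactly the sets $Z_v\cap S_m$. To compute one of them, we split only the cells on the path to $v$. We call this a *probe*.

> **Algorithm 1.** Sketch$(Z,z,\rho)$
>
> 1. Draw the priorities $(U_x)_{x\in Z}$ and start an empty list $\mathcal G$.
> 2. For each $(\ell,m)\in\mathcal P$, repeat $4m$ times: draw $v$ uniformly from $[Q]^\ell$, compute $Z_v\cap S_m$ by a probe, and append $g=\beta^\ell\,\mathbf 1_{Z_v\cap S_m}\in\mathbb R^Z$ to $\mathcal G$.
> 3. Return $\mathcal G$.

**Theorem 3.3 (Sketch-based Confidence Bound).** Algorithm 1 has the following properties.

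1. Its expected number of queries is at most $4hHQ^2c_0|Z|/\rho^2$.
2. $\mathbb E\sum_{g\in\mathcal G}\|g\|^2=4H|Z|$.
3. For each fixed $w\in\mathbb R^Z$, with probability at least $1/2$,
$$|\langle w,u\rangle|\le\beta H\rho\Big(\max_{g\in\mathcal G}|\langle w,g\rangle|+11\sqrt H\,J\,\|w\|\Big).$$

Going down one level multiplies the price of a test by $Q$. It also divides by $Q$ the chance that a given point follows the random path. Every level therefore has the same bound on its expected cost. Part 3 says that a vector aligned with $u$ must be aligned with a known vector in $\mathcal G$. Part 2 will imply that few regression weights are so aligned.

**Remark (Origins of the ingredients).** Paying for high precision with small probability is the idea of randomized multilevel Monte Carlo (Rhee & Glynn, 2015). Trading the number of probes against their size follows Levin (1987). Random priorities are used for clustering by Ailon et al. (2008) and for local computation by Nguyen & Onak (2008).

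### 3.3 Bounding the Duel-wise Error

Let $\phi_x=k_x-k_z$ and $\lambda=\rho^2/B^2$. Define $\Phi:\mathcal H_k\to\mathbb R^Z$ by $(\Phi\psi)_y=\langle\phi_y,\psi\rangle$, and set
$$V=\lambda I+\Phi^*\Phi,\qquad w_x=\Phi V^{-1}\phi_x\in\mathbb R^Z,\qquad\sigma^2(x)=\langle\phi_x,V^{-1}\phi_x\rangle. \tag{1}$$
Here $w_x$ is the vector of ridge regression weights for predicting $f(x)-f(z)$ from $u$.

**Theorem 3.4 (Duel-wise Error Bound).** Let $\mathcal G$ combine the lists from $s$ independent runs of Algorithm 1. With probability at least $1-K2^{-s}$, every $x\in\mathcal X$ satisfies
$$|f(x)-f(z)|\le\beta H\rho\Big(\max_{g\in\mathcal G}|\langle w_x,g\rangle|+12\sqrt H\,J\,\sigma(x)\Big).$$

The right-hand side is computable, although $u$ is never estimated.

## 4. Algorithm

### 4.1 Link-Free Elimination

Let $\hat\gamma_T\le\gamma_T$ be the information gain of $T$ points chosen greedily, as in Lem. A.3. It is computed from the kernel alone. Set
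$$\Lambda=\beta H^{3/2}(16\sqrt s+12J),\qquad D=16L\Lambda,\qquad M=\lceil4LD\rceil,$$
$$\eta=\frac1{8\log(8K)},\qquad n=\frac{24M(1+\hat\gamma_T)}{\eta}.$$

The algorithm keeps an active set $A$ whose points are within $r$ of optimal. Each *phase* halves $r$. It attaches every active point to one of a few *pivots* of nearly the same utility, and then compares the pivots.

> **Algorithm 2.** Link-Free Elimination
>
> Start with $A=\mathcal X$ and $r=2B$. While $r\ge2DB\sqrt{n/T}$, run the following phase.
>
> 1. Set $\rho=r/D$ and $W=A$. Discard all stored tests.
> 2. While $W\neq\emptyset$, run a *round*:
>    - (a) Draw a pivot $z$ uniformly from $W$.
>    - (b) Select each $x\in W$ independently with probability $q=\min\{1,n/|W|\}$. Let $Z$ be the set of selected points that test close to $z$ at scale $\rho$.
>    - (c) Run Sketch$(Z,z,\rho)$ independently $s$ times, and combine the lists into $\mathcal G$.
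>    - (d) Attach to $z$ the points of $Z\cup\{z\}$, and every $x\in W$ with $\sigma(x)\le1$ and $\max_{g\in\mathcal G}|\langle w_x,g\rangle|\le16\sqrt{sH}$. Remove the attached points from $W$.
> 3. Test all ordered pairs of this phase's pivots at scale $r/4$. Remove from $A$ all points attached to a pivot that lost a test, unless this would empty $A$.
> 4. Replace $r$ by $r/2$.
>
> After the last phase, repeatedly query $(x,x)$ for any $x\in A$.

The algorithm stops as soon as it has made $T$ queries. Each round also has a budget of
$$40\,shHQ^2c_0\,n/\rho^2 \tag{2}$$
queries. If its next test would exceed the budget, the round ends, and only $z$ is attached and removed.

**Lemma 4.1 (Progress of a Round).** Fix a valid table, and suppose the values of $f$ on $W$ lie in an interval of length $r$. With probability at least $1/4$, a round attaches at least $|W|/(8M)$ points.

### 4.2 Efficient Computations

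Let $\tilde k(x,y)=k(x,y)-k(x,z)-k(z,y)+k(z,z)$. Write $\tilde K_Z$ for its Gram matrix on $Z$, and $\tilde k_Z(x)=(\tilde k(y,x))_{y\in Z}$. Then (1) becomes
$$w_x=(\tilde K_Z+\lambda I)^{-1}\tilde k_Z(x),\qquad\lambda\sigma^2(x)=\tilde k(x,x)-\tilde k_Z(x)^\top w_x .$$
A sketch makes at most $8hQK$ probes, and a phase has at most $K$ rounds. The number of arithmetic operations is therefore polynomial in $K$, $T$, $L$ and $\log(1/\delta)$.

## 5. Theoretical Analysis

### 5.1 Regret Bound and Convergence Rate

Let $\iota=\log(2LKT/\delta)$. The next two theorems hold under Assumptions 2.1–2.3, with a universal constant $C$.

**Theorem 5.1 (Cumulative Regret Bound).** With probability at least $1-\delta$, Algorithm 2 satisfies
$$R_T\le C\,L^{11}\iota^{14}\,\big(B+a^{-1}\big)\sqrt{T(1+\gamma_T)}.$$

This follows from a guarantee for each individual query. In particular, the last queried point can be reported as the solution.

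**Theorem 5.2 (Convergence Guarantee).** With probability at least $1-\delta$, for all $t\le T$,
$$f(x^\star)-\min\{f(x_t),f(x_t')\}\le C\,L^{11}\iota^{14}\,\big(B+a^{-1}\big)\sqrt{\frac{1+\gamma_T}{t}}.$$

**Remark (Choice of $a$ and $L$).** Suppose $c$ lies between two unknown positive constants. Then $a=1/\log T$ and $L=\log^2T$ are valid choices for all large $T$, and they cost only further logarithmic factors.

### 5.2 Kernel-Specific Bounds and Rates

Call a kernel on a compact set $\mathcal X\subset\mathbb R^d$ *Hölder* if $\|k_x-k_y\|_k\le C_k\|x-y\|^\alpha$ for some $C_k,\alpha>0$. For such a kernel, we run Algorithm 2 on a $1/T$-net of $\mathcal X$ in the distance $\|k_x-k_y\|_k$.

**Theorem 5.3 (Kernel-Specific Regret Bounds).** Fix $a,B,L,\delta$, and let Assumptions 2.2 and 2.3 hold. Each bound below holds with probability at least $1-\delta$.

1. For a fixed Hölder kernel on a compact domain, $R_T=O\big(\sqrt{T(1+\gamma_T)}\,\log^{14}T\big)$.
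2. For the squared exponential kernel on $[0,1]^d$, $R_T=O\big(\sqrt T\,(\log T)^{(d+1)/2+14}\big)$.
3. For the Matérn kernel on $[0,1]^d$ with any $\nu>0$, $R_T=O\big(T^{(\nu+d)/(2\nu+d)}\log^{14}T\big)$.
4. For the linear kernel on $K$ points of the unit ball of $\mathbb R^d$, $R_T=O\big(\sqrt{dT}\,\log^{15}(KT)\big)$.

In each case, $f(x^\star)-f(x_T)$ satisfies the same bound divided by $T$.

For comparison, the Matérn bound of Xu et al. (2024) has exponent above $3/4$, requires $\nu=\Omega(d^2)$, and assumes the logistic link.

### 5.3 Lower Bounds

The first lower bound is a direct reduction to the theorem of Ma & Scarlett (2026).

**Theorem 5.4 (Optimality for Every Kernel).** Let $k$ be a non-constant continuous kernel on a compact $\mathcal X\subset\mathbb R^d$, with $k(x,x)\le1$. Let $a\le1/(3B)$ and $L\ge2$. For every algorithm and every $T\ge2$, some instance satisfying Assumptions 2.2 and 2.3 has
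$$\mathbb E R_T\ge c_k\,B\sqrt{T\gamma_T/\log T},$$
where $c_k>0$ depends only on the kernel and the domain.

One might expect the bound $c\le La$ to be unnecessary, since a larger $c$ only makes answers more accurate. However, a confident answer may then come from either a large gap or a tiny one. Telling these apart requires many comparisons between bad points.

**Theorem 5.5 (Necessity of the Upper Slope).** Let $3\le L\le T^{1/3}$. There is a linear kernel on $T+1$ points, with $\gamma_T=O(\log^2T)$, such that every algorithm has
$$\mathbb ER_T\ge\tfrac18\sqrt{LT}$$
on some instance satisfying Assumptions 2.1–2.3 with $a=B=1$. In particular, if only $c\ge1$ is assumed, the worst-case regret is at least $T^{2/3}/8$.

## 6. Conclusion and Future Work

Comparisons achieve the optimal regret rate of Bayesian optimization, up to logarithms, even when their reliability varies arbitrarily between pairs within a bounded range. This result concerns rates. The powers of $L$ and of the logarithm are large and have not been optimized, and we report no experiments.

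Three questions remain open. The optimal power of $L$ lies between $1/2$ and $11$. Our proof needs $c$ to be fixed in time, so it does not cover an annotator whose reliability drifts. Finally, Thm. 5.5 concerns cumulative regret, and the lower bound $c\ge a$ alone may suffice for the optimal convergence rate of a reported solution.

## References

- Ailon, N., Charikar, M., and Newman, A. Aggregating inconsistent information: ranking and clustering. *J. ACM*, 2008.
- Ben Yahmed, A., Abeille, M., and Calauzènes, C. On the complexity of preference-based bandits. arXiv:2609.39351, 2026.
- Bogunovic, I. and Krause, A. Misspecified Gaussian process bandit optimization. *NeurIPS*, 2021.
- Hopkins, M., Kane, D., Lovett, S., and Mahajan, G. Noise-tolerant, reliable active classification with comparison queries. *COLT*, 2020.
- Jamieson, K., Nowak, R., and Recht, B. Query complexity of derivative-free optimization. *NeurIPS*, 2012.
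- Janz, D., Akhavan, A., and Tsybakov, A. B. Maximum effective dimension and information gain. arXiv:2608.24450, 2026.
- Kane, D., Lovett, S., Moran, S., and Zhang, J. Active classification with comparison queries. *FOCS*, 2017.
- Kang, Y., et al. Single index bandits: generalized linear contextual bandits with unknown reward functions. arXiv:2506.12751, 2025.
- Kayal, A., Vakili, S., Toni, L., Shiu, D., and Bernacchia, A. Bayesian optimization from human feedback: near-optimal regret bounds. *ICML*, 2025.
- Lattimore, T., Szepesvári, C., and Weisz, G. Learning with good feature representations in bandits and in RL with a generative model. *ICML*, 2020.
- Levin, L. One-way functions and pseudorandom generators. *Combinatorica*, 1987.
- Li, Z. and Scarlett, J. Gaussian process bandit optimization with few batches. *AISTATS*, 2022.
- Liu, C., et al. No-regret linear bandits under gap-adjusted misspecification. arXiv:2501.05361, 2025.
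- Ma, C. and Scarlett, J. A general $\tilde\Omega(\sqrt{T\gamma_T})$ lower bound for kernel bandits. arXiv:2610.11082, 2026.
- Mehta, V., et al. Kernelized offline contextual dueling bandits. arXiv:2307.11288, 2023.
- Nguyen, H. N. and Onak, K. Constant-time approximation algorithms via local improvements. *FOCS*, 2008.
- Pásztor, B., Kassraie, P., and Krause, A. Bandits with preference feedback: a Stackelberg game perspective. *NeurIPS*, 2024.
- Rhee, C.-H. and Glynn, P. Unbiased estimation with square root convergence for SDE models. *Operations Research*, 2015.
- Saha, A., Koren, T., and Mansour, Y. Dueling convex optimization with general preferences. arXiv preprint, 2022.
- Srinivas, N., Krause, A., Kakade, S., and Seeger, M. Information-theoretic regret bounds for Gaussian process optimization in the bandit setting. *IEEE Trans. Inf. Theory*, 2012.
- Tropp, J. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*, 2012.
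- Valko, M., Korda, N., Munos, R., Flaounas, I., and Cristianini, N. Finite-time analysis of kernelised contextual bandits. *UAI*, 2013.
- Xu, W., Wang, W., Jiang, Y., Svetozarevic, B., and Jones, C. N. Principled preferential Bayesian optimization. *ICML*, 2024.
- Xu, Y., Joshi, A., Singh, A., and Dubrawski, A. Zeroth order non-convex optimization with dueling-choice bandits. *UAI*, 2020.
- Yue, Y., Broder, J., Kleinberg, R., and Joachims, T. The K-armed dueling bandits problem. *J. Comput. Syst. Sci.*, 2012.

## A. Preliminaries

On a finite domain, $\mathcal H_k$ has dimension at most $K$, so its operators can be treated as matrices. We use two standard inequalities.

**Lemma A.1 (Bernstein).** Let $X_i$ be independent and centered, with $|X_i|\le b$ and $\sum_i\mathbb EX_i^2\le v$. For every $J>0$, with probability at least $1-2e^{-J}$, we have $|\sum_iX_i|\le\sqrt{2vJ}+bJ$.

**Lemma A.2 (Matrix Chernoff; Tropp, 2012, Thm. 1.1).** Let $X_i$ be independent positive semidefinite matrices of dimension at most $K$, with $\|X_i\|\le\eta$ and $\sum_i\mathbb EX_i=I$. Then $\sum_iX_i\succeq I/2$ with probability at least $1-Ke^{-1/(8\eta)}$.

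To define the greedy information gain, let $A_0=I$ and $A_t=A_{t-1}+k_{y_t}k_{y_t}^*$, where $y_t$ attains $v_t=\max_x\langle k_x,A_{t-1}^{-1}k_x\rangle$. Put $\hat\gamma_T=\frac12\log\det A_T$. Then $\hat\gamma_T\le\gamma_T$.

**Lemma A.3.** If $\Sigma=\sum_x\omega_xk_xk_x^*$ with $\omega_x\ge0$ and $\sum_x\omega_x\le T$, then $\log\det(I+\Sigma)\le6\hat\gamma_T$.

*Proof.* The sequence $v_t$ is nonincreasing and lies in $[0,1]$. Thus $2\hat\gamma_T=\sum_{t\le T}\log(1+v_t)\ge Tv_{T+1}/2$. It follows that
$$\log\det(I+\Sigma)\le\log\det(A_T+\Sigma)\le\log\det A_T+\operatorname{tr}(A_T^{-1}\Sigma)\le2\hat\gamma_T+Tv_{T+1}\le6\hat\gamma_T.\qquad\square$$

## B. Proofs of Lem. 3.1 and Lem. 3.2

*Proof of Lem. 3.1.* By Hoeffding's inequality, the average answer $\hat\mu$ satisfies $|\hat\mu-\mu|\le a\rho/4$ with probability at least $1-\delta_0$. Assume this holds.

If $|\hat\mu|\le a\rho/2$, then $a|f(x)-f(x')|\le|\mu|\le a\rho$. Otherwise $\mu$ has the sign of $\hat\mu$, and $La|f(x)-f(x')|\ge|\mu|>a\rho/4$. $\square$

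*Proof of Lem. 3.2.* The distance bound holds by assumption at level $0$ and by validity at the other levels. Validity also makes every point close to itself, so each leader below the root belongs to its own cell.

It remains to show that the children exhaust a cell $Z_v$ at level $\ell-1$. Suppose a point is left over. That point and the $Q$ leaders have utilities that differ pairwise by more than $\rho\beta^{-\ell}/(4L)$, since each failed the closeness test against all earlier leaders. These $Q+1$ utilities lie in an interval of length $2\rho\beta^{1-\ell}$. Hence $Q<8L\beta\le\beta^2$, a contradiction. $\square$

## C. Proof of Thm. 3.3

**Parts 1 and 2.** The cells at level $j$ partition $Z$. For a uniform word $v\in[Q]^j$ independent of the priorities, this gives
$$\mathbb E|Z_v\cap S_m|=\frac{|Z|}{mQ^j}. \tag{3}$$

To pass from level $j-1$ to level $j$, a probe tests each current point against at most $Q$ leaders. Each test costs at most $c_0Q^j/\rho^2$. By (3), the expected cost of this step is at most $Q^2c_0|Z|/(m\rho^2)$. Summing over at most $h$ levels, $4m$ repetitions and $H$ pairs $(\ell,m)$ proves part 1.

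By (3) and $\beta^{2\ell}=Q^\ell$, a probe with parameters $(\ell,m)$ has $\mathbb E\|g\|^2=|Z|/m$. This proves part 2.

**Part 3.** By homogeneity, assume $\|w\|=1$. In this appendix, $w_x$ denotes a coordinate of $w$. For $(\ell,m)\in\mathcal P$, write
$$\tau=\beta^{-\ell},\qquad p=Q^\ell/m,\qquad\text{so that}\quad mp\,\tau^2=1 .$$

*Step 1: decomposition along the tree.* For each $x\in Z$, telescope $f(x)-f(z)$ through the leaders of the cells containing $x$. By Lem. 3.2, the utility of a level-$\ell$ leader differs from that of its parent's leader by at most $\rho\beta^{1-\ell}$. The final remainder is at most $\rho\beta^{-h}$, and $\|w\|_1\le\sqrt K\le\beta^h$. Therefore
$$|\langle w,u\rangle|\le\rho+\beta\rho\sum_{\ell=1}^h\beta^{-\ell}\sum_{v\in[Q]^\ell}|w(Z_v)|.$$

Let $b_{\ell,1}\ge b_{\ell,2}\ge\cdots$ be the numbers $|w(Z_v)|$, $v\in[Q]^\ell$, in decreasing order. The terms with ranks in $[p,2p)$ sum to at most $p\,b_{\ell,p}$. As $m$ varies, $p$ runs over all powers of two up to $Q^\ell$. Since $\tau p=1/(m\tau)$,
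$$|\langle w,u\rangle|\le\rho+\beta H\rho\max_{(\ell,m)\in\mathcal P}\frac{b_{\ell,p}}{m\tau}. \tag{4}$$

*Step 2: few large coordinates are sampled.* Let $\theta=6\sqrt H$ and $F_\ell=\{x\in Z:|w_x|>\theta\tau\}$. Then $|F_\ell|\le(\theta\tau)^{-2}$, so $\mathbb E|F_\ell\cap S_m|\le p/(36H)$. By Markov's inequality and a union bound, with probability at least $8/9$,
$$|F_\ell\cap S_m|<p/4\qquad\text{for all }(\ell,m)\in\mathcal P. \tag{5}$$

*Step 3: the other coordinates concentrate.* The cells and $S_m$ depend on the same priorities, so we need a bound that is uniform over all possible cells.

Let $\mathcal Y_\ell$ be the family of nonempty sets that occur as a level-$\ell$ cell for some ordering of $Z$. The table is fixed, so this family is not random. Such a cell is determined by listing, at each level of its path, the leaders up to and including that of the chosen child. There are $\ell$ lists, each with at most $Q$ points. Thus $|\mathcal Y_\ell|\le(K+1)^{hQ}$.

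Let $w^\ell$ be $w$ with its coordinates in $F_\ell$ set to zero. Each point belongs to $S_m$ independently with probability $1/m$. By Lem. A.1 and a union bound,
$$\Big|w^\ell(Y\cap S_m)-\frac{w^\ell(Y)}m\Big|\le\sqrt{\frac{2J\|w_Y\|^2}m}+\theta\tau J\qquad\text{for all }(\ell,m)\in\mathcal P,\ Y\in\mathcal Y_\ell, \tag{6}$$
except with probability $2H(K+1)^{hQ}e^{-J}=1/8$. The inequality is trivial for empty $Y$.

*Step 4: many probes would give a witness.* Fix priorities that satisfy (5) and (6), and let $(\ell,m)$ attain the maximum in (4). Consider the $p$ words $v\in[Q]^\ell$ with the largest values of $|w(Z_v)|$. Call such a word *good* if
$$\|w_{Z_v}\|^2\le4/p\qquad\text{and}\qquad Z_v\cap F_\ell\cap S_m=\emptyset .$$
The cells are disjoint, so each condition fails for fewer than $p/4$ words. At least $p/2$ words are therefore good.

Let $v$ be good, and let $g=\tau^{-1}\mathbf 1_{Z_v\cap S_m}$. The second condition gives $w^\ell(Z_v\cap S_m)=\tau\langle w,g\rangle$. The first gives
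$$|w(Z_v)-w^\ell(Z_v)|\le\frac{\|w_{Z_v}\|^2}{\theta\tau}\le\frac4{p\theta\tau}\le m\tau,\qquad\sqrt{\frac{2J\|w_{Z_v}\|^2}m}\le\tau\sqrt{8J}.$$
Applying (6) with $Y=Z_v$, we obtain
$$\frac{b_{\ell,p}}{m\tau}\le\frac{|w(Z_v)|}{m\tau}\le|\langle w,g\rangle|+\sqrt{8J}+\theta J+1\le|\langle w,g\rangle|+10\sqrt H\,J. \tag{7}$$

*Step 5: some probe finds a witness.* The probed words are independent of the priorities. Each probe with parameters $(\ell,m)$ picks a good word with probability at least $p/(2Q^\ell)=1/(2m)$. All $4m$ of them miss with probability at most $e^{-2}$.

The total failure probability is at most $1/9+1/8+e^{-2}<1/2$. Outside the failure events, (4) and (7) give part 3. $\square$

## D. Proof of Thm. 3.4

We have $u=\Phi f$ and $\phi_x=\Phi^*w_x+\lambda V^{-1}\phi_x$. Taking inner products of the second identity with $f$ and with $V^{-1}\phi_x$ gives
$$f(x)-f(z)=\langle w_x,u\rangle+\lambda\langle f,V^{-1}\phi_x\rangle,\qquad\sigma^2(x)=\|w_x\|^2+\lambda\|V^{-1}\phi_x\|^2 .$$
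Hence $\|w_x\|\le\sigma(x)$, and
$$|f(x)-f(z)|\le|\langle w_x,u\rangle|+B\sqrt\lambda\,\sigma(x)=|\langle w_x,u\rangle|+\rho\,\sigma(x).$$

The vector $w_x$ does not depend on the randomness of the sketches. The inequality in Thm. 3.3(3) holds for the combined list as soon as it holds for one run. It therefore fails for $w_x$ with probability at most $2^{-s}$. A union bound over $x$ completes the proof. $\square$

## E. Proof of Lem. 4.1

We analyze the round as if it had no budget, and count exceeding the budget as a failure.

*Step 1: the pivot has a large cluster.* Let $\mathcal C$ be the set of all $x\in W$ that the table declares close to $z$ at scale $\rho$. Divide the range of $f$ on $W$ into $M$ intervals of length at most $r/M\le\rho/(4L)$. By validity, $\mathcal C$ contains every point of $W$ whose value lies in the same interval as $f(z)$.

Intervals with fewer than $|W|/(2M)$ points together hold at most half of $W$. So with probability at least $1/2$,
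$$|\mathcal C|\ge|W|/(2M).$$
Fix such a pivot. The set $Z$ contains each point of $\mathcal C$ independently with probability $q$, and $q|\mathcal C|\le q|W|\le n$.

*Step 2: the budget suffices.* By Thm. 3.3(1), the expected cost of the round is at most $(1+4shHQ^2)c_0n/\rho^2$. By Markov's inequality, it exceeds (2) with probability at most $1/8$.

If $q=1$, then $Z=\mathcal C$, and all of $\mathcal C$ is attached whenever the budget suffices. This proves the lemma in that case. From now on $q<1$, so $q|\mathcal C|\ge n/(2M)$.

*Step 3: a core of low leverage.* For $Y\subset\mathcal C$, let $V_Y=\lambda I+q\sum_{x\in Y}\phi_x\phi_x^*$. We have $\phi_x\phi_x^*\preceq2k_xk_x^*+2k_zk_z^*$. The condition for running a phase gives $4q|\mathcal C|/\lambda\le4nB^2/\rho^2\le T$. Lem. A.3 therefore yields
$$\log\det(V_{\mathcal C}/\lambda)\le6\hat\gamma_T.$$

Start from $Y=\mathcal C$, and repeatedly delete a point $x\in Y$ with $\langle\phi_x,V_Y^{-1}\phi_x\rangle>\eta$. Each deletion multiplies $\det(V_Y/\lambda)$ by $1-q\langle\phi_x,V_Y^{-1}\phi_x\rangle\le e^{-q\eta}$. This determinant never falls below $1$. The number of deletions is thus at most
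$$\frac{6\hat\gamma_T}{q\eta}\le\frac{n}{4Mq}\le\frac{|\mathcal C|}2.$$
The final set $Y$ does not depend on $Z$. It satisfies $|Y|\ge|\mathcal C|/2$ and $\langle\phi_x,V_Y^{-1}\phi_x\rangle\le\eta$ for all $x\in Y$.

*Step 4: the sample represents the core.* Apply Lem. A.2 to the matrices
$$\mathbf 1\{x\in Z\}\,V_Y^{-1/2}\phi_x\phi_x^*V_Y^{-1/2},\qquad x\in Y,$$
together with $\lceil1/\eta\rceil$ equal deterministic matrices whose sum is $\lambda V_Y^{-1}$. All have norm at most $\eta$, and their expectations sum to $I$. With probability at least $7/8$, it follows that $V\succeq V_Y/2$.

On this event, $\sigma^2(x)\le2\eta\le1$ for all $x\in Y$. Moreover, for any $g\in\mathbb R^Z$, setting $\psi=V^{-1}\Phi^*g$ gives
$$q\sum_{x\in Y}\langle w_x,g\rangle^2=q\sum_{x\in Y}\langle\phi_x,\psi\rangle^2\le\langle\psi,V_Y\psi\rangle\le2\langle\psi,V\psi\rangle=2\langle g,\Phi V^{-1}\Phi^*g\rangle\le2\|g\|^2. \tag{8}$$

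*Step 5: few core points are rejected.* By Thm. 3.3(2), $\mathbb E\sum_{g\in\mathcal G}\|g\|^2=4sHq|\mathcal C|$. With probability at least $7/8$, the sum is at most $32sHq|\mathcal C|$. By (8), the number of $x\in Y$ with $\max_g|\langle w_x,g\rangle|>16\sqrt{sH}$ is then at most
$$\frac{2\cdot32sHq|\mathcal C|}{q\cdot256sH}=\frac{|\mathcal C|}4.$$

On all these events, at least $|\mathcal C|/4\ge|W|/(8M)$ points are attached. They hold together with probability at least $\frac12(1-\frac38)>\frac14$. $\square$

## F. Proofs of Thm. 5.1 and Thm. 5.2

We analyze the run in which every phase is completed. The actual run consists of its first $T$ queries. Phase $i=0,1,\dots$ has radius $r_i=2B\,2^{-i}$, and there are at most $T$ phases.

*Validity.* Each phase uses $h+2$ deterministic scales, namely $r/4$ and $\rho\beta^{-\ell}$ for $0\le\ell\le h$. Draw a separate table for every phase in advance. By Lem. 3.1, all entries are valid with probability at least $1-(h+2)TK^2\delta_0=1-\delta/3$. Fix valid tables.

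*Attachments.* There are at most $TK$ rounds. Apply Thm. 3.4 to each round without its budget, conditionally on the past and on $(z,Z)$. A round that exceeds its budget attaches only its pivot, so it creates no error. With probability at least $1-TK^22^{-s}\ge1-\delta/3$, every point $x$ attached to a pivot $z$ therefore satisfies
$$|f(x)-f(z)|\le\Lambda\rho=\frac r{16L}. \tag{9}$$

*The invariant.* We claim that, as long as (9) has held, $x^\star\in A$ and $f(x^\star)-f(x)\le r$ for all $x\in A$. This is true initially because $|f|\le B$.

Consider a phase, and let $z^\star$ be the pivot to which $x^\star$ is attached. By (9), no point exceeds $f(z^\star)$ by more than $r/(16L)$. So $z^\star$ cannot lose a valid test at scale $r/4$, and $x^\star$ survives.

A surviving pivot $z$ did not lose to $z^\star$, so $f(z)\ge f(z^\star)-r/4$. By (9), the points attached to $z$ have suboptimality at most $r/4+r/(8L)\le r/2$. This proves the claim.

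*Length of a phase.* Suppose the invariant holds when a phase starts. By Lem. 4.1, each round multiplies $|W|$ by at most $1-1/(32M)$ in conditional expectation. Let $N=\lceil32M\log(3TK/\delta)\rceil$. The phase lasts more than $N$ rounds with probability at most $Ke^{-N/(32M)}\le\delta/(3T)$.

A union bound shows that, with probability at least $1-\delta$ overall, the invariant always holds and every phase has at most $N$ rounds. By (2), phase $i$ then makes at most $C_1/r_i^2$ queries, where
$$C_1=40N\,shHQ^2c_0\,nD^2+16N^2c_0 .$$

*Suboptimality at step $t$.* If step $t$ belongs to phase $i$, then $t\le\sum_{j\le i}C_1/r_j^2\le2C_1/r_i^2$. If it comes after the last phase, the final radius satisfies $r^2<4D^2B^2n/T\le C_1/T$, because $c_0\ge4B^2$.

All queried points lie in the current active set. In both cases,
$$f(x^\star)-\min\{f(x_t),f(x_t')\}\le\sqrt{2C_1/t}.$$
Summing over $t$ gives $R_T\le4\sqrt{2C_1T}$.

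*Size of $C_1$.* With universal implied constants,
$$Q=O(L^2),\quad h,s=O(\iota),\quad H=O(\iota^2),\quad J=O(L^2\iota^2),\quad c_0=O\big((B+a^{-1})^2\iota\big).$$
Consequently,
$$D=O(L^4\iota^5),\quad M=O(L^5\iota^5),\quad N=O(L^5\iota^6),\quad n=O\big(L^5\iota^6(1+\gamma_T)\big).$$
Thus $C_1=O\big(L^{22}\iota^{27}(B+a^{-1})^2(1+\gamma_T)\big)$, which proves both theorems. $\square$

## G. Proof of Thm. 5.3

A Hölder kernel has a $1/T$-net of size $O(T^{d/\alpha})$, so $\iota=O(\log T)$. Restriction to the net preserves Assumption 2.3, and increases neither the RKHS norm nor the information gain. The maximum of $f$ on the net is within $B/T$ of its maximum on $\mathcal X$. Part 1 now follows from Thm. 5.1.

The squared exponential and Matérn kernels are Hölder. Their information gains are $O(\log^{d+1}T)$ (Srinivas et al., 2012) and $O(T^{d/(2\nu+d)})$ (Janz et al., 2026), respectively. This gives parts 2 and 3.

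For the linear kernel, $\gamma_T\le\frac d2\log(1+T)$, which gives part 4. The convergence rates follow in the same way from Thm. 5.2. $\square$

## H. Proof of Thm. 5.4

Let $\Delta_k=\max_{x,y}\|k_x-k_y\|_k>0$. We use the lower bound of Ma & Scarlett (2026) for compact domains, with noise standard deviation $B$. It states that any algorithm making $T'$ evaluations, with independent $\mathcal N(0,B^2)$ noise, has worst-case expected regret over $\|f\|_k\le B$ at least
$$\min\{1,2\Delta_k\}\,\frac{\sqrt2\,B}{32}\sqrt{\frac{T'\gamma_{T'}}{1+\log(1+T')}}.$$

Answer a comparison by evaluating both points and reporting the one with the larger observation. Then, with probability $1-3aB$, replace the answer by a fair coin. For $\Delta=f(x)-f(x')$, the mean answer is $3aB\operatorname{erf}(\Delta/(2B))$.

We have $|\Delta|\le2B$, and $\operatorname{erf}(y)/y\in[0.84,1.13]$ for $0<|y|\le1$. Hence Assumption 2.3 holds with $c\in[a,2a]$.

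Any comparison algorithm thus yields an algorithm that makes $T'=2T$ evaluations and has regret exactly $R_T$. Since $\gamma_{2T}\ge\gamma_T$, the claim follows. $\square$

## I. Proof of Thm. 5.5

*The instances.* Choose unit vectors $e_1,\dots,e_T\in\mathbb R^d$ with $d=O(\log T)$ and $|\langle e_i,e_j\rangle|\le1/4$ for $i\ne j$. By Hoeffding's inequality, normalized random sign vectors have this property with positive probability once $d>64\log T$.

The domain consists of $y_0=0$ and $y_i=(1,e_i)/\sqrt2$ for $i\in[T]$, with the linear kernel. Thus $\gamma_T=O(\log^2T)$. Put
$$\epsilon=\tfrac18\sqrt{L/T},\qquad G=L\epsilon/2,\qquad\text{so that}\quad\tfrac32\epsilon\le G\le\tfrac1{16}.$$

- In instance $0$, let $f_0(y_i)=-G$ for $i\ge1$. Every mean answer equals the utility difference.
- In instance $j\in[T]$, let $f_j(y_i)=\epsilon(2\langle e_i,e_j\rangle-1)$ for $i\ge1$. Every mean answer equals the utility difference, except that $\mu(y_0,y_i)=-\mu(y_i,y_0)=G$ for $i\notin\{0,j\}$.

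All these functions are linear, vanish at $y_0$, and have norm at most $1$. In instance $j$ we have $f_j(y_j)=\epsilon$, and $f_j(y_i)\in[-3\epsilon/2,-\epsilon/2]$ for $i\notin\{0,j\}$. The exceptional pairs therefore have $c\in[L/3,L]$, and Assumption 2.3 holds with $a=1$.

*Regret in instance $0$.* Let $N_0$ count the queries other than $(y_0,y_0)$. Each costs at least $G$ in instance $0$. If $\mathbb E_0N_0>1/(28\epsilon^2)$, the expected regret there is at least $G/(28\epsilon^2)=\sqrt{LT}/7$, and we are done. Assume from now on that $\mathbb E_0N_0\le1/(28\epsilon^2)$.

*Regret in the other instances.* The Kullback–Leibler divergence between $\pm1$ variables with means $\mu$ and $\mu'$ is at most $(\mu-\mu')^2/(1-\mu'^2)$. Between instances $0$ and $j$, a single query therefore contributes:

- at most $7\epsilon^2$ if neither point is $y_0$, since then $\mu=0$ and $|\mu'|\le5\epsilon/2$;
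- at most $(G+\epsilon)^2/(1-\epsilon^2)\le0.02$ if it compares $y_0$ with $y_j$;
- zero otherwise.

Averaged over $j\in[T]$, the number of queries of the second kind is at most $1$. Let $\mathbb P_j$ be the law of the interaction in instance $j$. The chain rule gives
$$\frac1T\sum_{j=1}^T\mathrm{KL}(\mathbb P_0\,\|\,\mathbb P_j)\le7\epsilon^2\,\mathbb E_0N_0+0.02\le0.27 .$$

Let $\pi_j$ be the fraction of queries that involve $y_j$, so that $\sum_{j\ge1}\pi_j\le2$. By the inequalities of Pinsker and Jensen, and since $T\ge27$,
$$\frac1T\sum_{j=1}^T\mathbb E_j\pi_j\le\frac2T+\sqrt{0.135}<\frac12 .$$
Hence $\mathbb E_j\pi_j<1/2$ for some $j$. In instance $j$, every query that avoids $y_j$ costs at least $2\epsilon$. The expected regret there is at least $\epsilon T=\sqrt{LT}/8$. $\square$
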